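\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}
\title{\textbf{A topological obstruction to the separation principle\\
for two-stage state estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-stage estimator, an unconstrained observer drives a second stage
whose state lies on the state manifold of the robot. For the tilt of a
humanoid, this manifold is a sphere, and almost every initial estimate
converges whatever the controller does. We determine the compact connected
orientable surfaces on which such a guarantee is possible for a locally
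Lipschitz second stage whose only state is the estimate. They are exactly
those of nonnegative Euler characteristic. On the others, \emph{every} such
second stage is trapped by a sampled switching controller that moves the
robot arbitrarily slowly: from an open set of initial estimates the error
stays bounded away from zero, even under small perturbations. This covers a
planar biped with two anchor points, short steps and no joint limits, and a
robot in a room with two pillars. On the same surfaces, a slow periodic motion
forces the non-converging initial estimates to form a set of Hausdorff
dimension greater than one. A weaker obstruction holds in every dimension and
with additional compact states, when the center of the fundamental group has
infinite index. It assumes a stable lock-in region and a bound on the distance
traveled by the estimate at rest.
\end{abstract}

\section{Introduction}

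A humanoid robot keeps its balance by feeding an estimate of its state back to
its actuators. The motion that the estimator has to follow therefore depends
on the estimate. At the same time, orientations and contact constraints
confine the state to a curved space, on which a continuous estimator usually
cannot be globally asymptotically stable~\cite{bhat}. The usual guarantee is
almost global: convergence may fail on a negligible set of initial estimates.
If this set depends on the motion, a controller may be able to move it onto
the estimate and keep it there.

The tilt estimator of Benallegue, Cisneros, Benallegue, Chitour, Morisawa and
Kanehiro~\cite{source} is free of this difficulty. Its first stage converges
globally in a vector space. Its second stage follows the first while staying
on the unit sphere (see also~\cite{tac}). With exact measurements the error
dynamics is autonomous, so one exceptional set serves for all motions. The
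convergence theorem thus remains valid inside the balance loop where these
authors use it. This is the estimation half of a separation principle: the
estimator can be certified without knowing the controller.

Many almost global designs share this property, and they obtain it from
symmetry. Examples are the attitude observers of~\cite{mahony,hua} and the
tracking laws of Welde and Kumar~\cite{welde} on homogeneous spaces. Nayak and
Banavar~\cite{nayak} treat other manifolds provided that a compatible error
map exists. Without symmetry, the navigation functions of Koditschek and
Rimon~\cite{koditschek} give almost global convergence to a \emph{fixed}
target. The classical topological obstructions force an exceptional set, or a
discontinuity, to exist and constrain its topology
\cite{bhat,farber,baryshnikov}. They allow it to have measure zero.

However, a second anchor point is enough to destroy the symmetry of the state
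space. To our knowledge, it was not known whether a guarantee independent of
the controller can survive this. We show that it can fail for every choice of
the second stage. The contributions are the following.
\begin{enumerate}
\item We consider locally Lipschitz second stages, whose only state is the
estimate, on a compact connected orientable surface $M$. An almost global
guarantee independent of the motion is possible if and only if the Euler
characteristic $\chi(M)$ is nonnegative. If $\chi(M)<0$, an arbitrarily slow
sampled switching controller robustly traps an open set of initial estimates
(Theorem~\ref{thm:trap}, the main result). No error function, Lyapunov function
or bound on the gains is assumed.
\item If $\chi(M)<0$, a prescribed slow periodic motion already makes the
exceptional set of every such second stage more than one-dimensional. On
closed surfaces the threshold one is sharp.
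\item In any dimension, and with additional compact states, we obtain a
non-robust obstruction when the center of $\pi_1(M)$ has infinite index. It
needs three hypotheses on the estimator, listed in Section~\ref{sec:memory}.
\end{enumerate}

The idea is that the true state stirs the possible estimates as a rod stirs a
fluid. That stirring can force complicated dynamics is due to Boyland, Aref
and Stremler~\cite{boyland}. We use Thurston's theory of surface
homeomorphisms~\cite{flp,fm}, a theorem of Kra~\cite{kra}, and the limit
construction of global shadowing of Franks~\cite{franks}, Handel~\cite{handel}
and Fathi~\cite{fathi}. The new step is to apply this construction to the
forward and to the backward motion of the robot, whose effects on the estimator
are not inverse to each other, and to interpolate between them. This produces a
function that feedback can always keep away from zero.

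Section~\ref{sec:problem} defines the estimators, Section~\ref{sec:models}
gives the robot models, and Section~\ref{sec:results} states the results. The
proofs are gathered in the appendix.

\section{Problem statement}\label{sec:problem}

\subsection{States and estimates}

The state $x$ lies in a compact connected smooth submanifold $M$ of a
Euclidean space, possibly with boundary. We write $M^\circ$ for $M$ without
its boundary and $\dist$ for the induced length distance. A \emph{motion} is a
$C^1$ curve $x:[0,\infty)\to M^\circ$.

We place the second stage in the most favorable situation, where the first
stage and the sensors deliver $x$ and $\dot x$ exactly. A \emph{second stage}
is then an equation
\begin{equation}\label{eq:stage}
\dot{\hat x}=F(x,\dot x,\hat x),\qquad \hat x\in M .
\end{equation}
Here $F(x,v,y)\in T_yM$ is locally Lipschitz on $TM^\circ\times M$, does not
point outward when $y\in\partial M$, and satisfies
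\begin{equation}\label{eq:consistent}
F(x,v,x)=v .
\end{equation}
Condition~\eqref{eq:consistent} says that an exact estimate remains exact.
Small errors of the first stage will be treated as perturbations
of~\eqref{eq:stage}.

\subsection{Two meanings of almost global convergence}

The \emph{exceptional set} of a motion is the set of initial estimates for
which $\dist(\hat x(t),x(t))$ does not tend to zero. An open-loop guarantee
says that this set is negligible for each prescribed motion.

A guarantee for all controllers needs the quantifiers in the opposite order.
We call a second stage \emph{motion-independent} if there is $\nu>0$ with the
following property: for every $x(0)\in M^\circ$, a dense set of initial
estimates converges along \emph{every} motion from $x(0)$ of speed at most
$\nu$. This is a weak requirement. It asks for neither full measure nor a
rate, and $\nu$ may be as small as desired.

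\section{State spaces created by contacts}\label{sec:models}

\subsection{The model with two anchor points}

Consider a planar chain of $m\ge4$ unit links, without joint limits, whose ends
are anchored at distance $\ell$. Its state is the list of link directions:
\[
M=\{(e_1,\dots,e_m)\in(\mathbb S^1)^m : e_1+\dots+e_m=(\ell,0)\}.
\]
Modulo a common rotation, the nonzero critical levels of $\|\sum e_i\|$ come
from collinear postures. There is one maximum at level $m$, and each of the
$m$ postures at level $m-2$ adds a one-handle to the superlevel
set~\cite{km,fs}. For $m-4<\ell<m-2$, the manifold $M$ is therefore a connected
sum of $m$ copies of $\mathbb S^1\times\mathbb S^{m-3}$.

The case $m=4$ is a biped in double support, with two shanks and two thighs.
If the step is shorter than a leg, $M$ is a closed surface of genus four and
$\chi(M)=-6$. For $m\ge5$, the group $\pi_1(M)$ is free of rank $m$.

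\subsection{The model with an anchor moving among obstacles}

Let $x$ be the position of the anchor point, or of the whole robot, on a
floor, and require the estimate to stay in the free space. A room with $k$
pillars is a disc with $k$ holes, so $\chi(M)=1-k$. Equation~\eqref{eq:stage}
can also be read as a reactive law by which a robot at $\hat x$ pursues a
target at $x$ whose position and velocity it knows.

\section{Estimation in closed loop}\label{sec:results}

Until Section~\ref{sec:memory}, $M$ is a compact connected orientable surface.

\subsection{Nonnegative Euler characteristic}

The favorable cases follow from standard designs.

\begin{thm}\label{thm:good}
If $\chi(M)\ge0$, there is a smooth second stage such that, for every
$x(0)\in M^\circ$, an open set of initial estimates of full measure converges
along every motion from $x(0)$.
\end{thm}

\begin{proof}
The surface is a sphere, a disc, a torus or an annulus. Fix a gain $\gamma>0$.
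On the sphere, following~\cite{source}, take
\[
F(x,v,y)=(x\times v)\times y+\gamma\,(x-(x^Ty)\,y).
\]
Then $a=x^T\hat x$ satisfies $\dot a=\gamma(1-a^2)$, so only
$\hat x(0)=-x(0)$ fails. On the closed unit disc of $\mathbb C$, and on
$[-1,1]$, put $e=(\hat x-x)/(1-\bar x\hat x)$ and define $F$ by
$\dot e=-\gamma e$. On the circle $\mathbb R/2\pi\mathbb Z$, put $e=\hat x-x$
and define $F$ by $\dot e=-\gamma\sin e$. Products of these laws handle the
torus and the annulus.
\end{proof}

\subsection{Negative Euler characteristic: the trap}

The controller needs only one degree of freedom. Let $q:\mathbb R\to M^\circ$
be a smooth curve of period one, and let the robot be at $x=q(\theta)$. Fix a
smooth nondecreasing function $b:[0,1]\to[0,1]$, equal to $0$ near $0$ and to
$1$ near $1$. A \emph{move} of amplitude $s\in[-1,1]$ and duration $T$ is
\begin{equation}\label{eq:move}
x(t)=q(\theta(t)),\qquad \theta(t)=\theta+s\,b(t/T),\qquad 0\le t\le T .
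\end{equation}
Moves begin and end at rest, and their speed is $O(1/T)$.

Set $N=(\mathbb R/\mathbb Z)\times M$. A \emph{table controller} is a finite
list of pairs $(n_j,s_j)\in N\times[-1,1]$. It starts at $\theta=0$. At each
time $kT$ it reads $\hat x$, finds a point $n_j$ closest to $(\theta,\hat x)$,
and executes the move of amplitude $s_j$.

\begin{thm}\label{thm:trap}
Suppose that $\chi(M)<0$. There is a closed curve $q$, depending only on $M$,
with the following property. For every second stage and every $T>0$, there are
a table controller, a nonempty open set $O\subset M$ and constants
$\rho,\delta>0$ such that, in closed loop,
\[
\hat x(0)\in O\quad\Longrightarrow\quad
\dist(\hat x(t),x(t))\ge\rho\quad\text{for all }t\ge0 .
\]
The conclusion still holds if each reading has an error at most $\delta$ and
$\hat x$ is any absolutely continuous curve in $M$ with
$\|\dot{\hat x}-F(x,\dot x,\hat x)\|\le\delta$ almost everywhere.
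\end{thm}

The proof is in Appendix~\ref{app:trap}. Since $T$ is arbitrary, the robot can
be made as slow as desired. Together with Theorem~\ref{thm:good}, this gives a
classification.

\begin{cor}
A compact connected orientable surface admits a motion-independent second
stage if and only if its Euler characteristic is nonnegative.
\end{cor}

\subsection{Prescribed motions}

The obstruction also leaves a trace in open loop. It does not, however,
prevent almost global convergence along each prescribed motion.

\begin{thm}\label{thm:dim}
\textup{(i)} Suppose that $\chi(M)<0$. There is $\lambda\ge4$, depending only
on $M$, with the following property. Take any second stage and any $T>0$, and
let the robot repeat the move $s=1$ along the curve of
Theorem~\ref{thm:trap}. If $\Lambda>1$ is a Lipschitz constant of the map
$\hat x(0)\mapsto\hat x(T)$, then the exceptional set $E$ satisfies
\[
\dim_H E\ \ge\ 1+\frac{\log\lambda}{\log\Lambda}\ >\ 1 .
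\]

\textup{(ii)} Suppose that $M$ has no boundary. For every $\nu>0$ and
$\varepsilon\in(0,1)$ there is a smooth second stage such that, along every
motion of speed at most $\nu$, the solution $\hat x=x$ is locally exponentially
stable and the exceptional set is closed with $\dim_H E\le1+\varepsilon$.
\end{thm}

The proof is in Appendix~\ref{app:dim}. Part (ii) is a complement, based on
Rantzer's use of positive divergence~\cite{rantzer} and on the covering
argument of Douady and Oesterl\'e~\cite{do}. It shows that the failure in
Theorem~\ref{thm:trap} is caused by feedback. An estimator may converge from
almost every initial estimate along each slow motion, and still be trapped on
an open set once the loop is closed.

\subsection{Higher dimensions and additional states}\label{sec:memory}

Now let $M$ have any dimension. Consider an estimator
\[
\dot w=F(x,\dot x,w),\qquad \hat x=h(w),
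\]
whose state lies in a compact connected manifold $W$, possibly with boundary.
We assume that $F$ is locally Lipschitz and leaves $W$ forward invariant, and
that $h:W\to M$ is continuous. Fix $\nu>0$ and $x_0\in M^\circ$. Fix also
$r>0$ such that every loop in $M$ of length at most $2r$ is contractible. The
hypotheses are the following.
\begin{itemize}
\item[(H1)] The map $h_*:\pi_1(W)\to\pi_1(M)$ is onto. This holds if some
continuous $\sigma:M\to W$ satisfies $h\circ\sigma=\mathrm{id}$.
\item[(H2)] There is an open \emph{lock-in region}
$\mathcal L\subset M^\circ\times W$, on which $\dist(h(w),x)<r$, that is
forward invariant under all motions of speed at most $\nu$.
\item[(H3)] There is $C$ such that, when the robot rests at $x_0$, the total
length of the path of $\hat x$ is at most $C$ from every initial state.
\end{itemize}
Hypothesis (H3) excludes estimators that wind arbitrarily many times around
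$M$ while the robot stands still. It holds, for instance, when $W=M$ is closed,
$h=\mathrm{id}$, and the estimator at rest is the gradient flow of a Morse
function.

\begin{thm}\label{thm:memory}
Assume \textup{(H1)--(H3)}, and assume that the center of $\pi_1(M)$ has
infinite index. Then there is a nonempty open set $O\subset W$ such that, for
each $w(0)\in O$, some motion from $x_0$ of speed at most $\nu$ keeps $(x,w)$
outside $\mathcal L$ forever.
\end{thm}

The proof is in Appendix~\ref{app:memory}. Unlike Theorem~\ref{thm:trap}, this
statement makes no claim of robustness.

\section{Application to the models}

\subsection{Closed chains}

Theorems~\ref{thm:trap} and~\ref{thm:dim} apply to the four-link biped with a
short step. Suppose that its first stage is Lyapunov stable uniformly over
slow motions, as the first stage of~\cite{source} is, and that its output
enters the second stage continuously. A small initial error of the first stage
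is then an admissible perturbation in Theorem~\ref{thm:trap}. Hence an open set
of initial states of the \emph{whole} estimator is trapped. For the longer
chains, the fundamental group is infinite with trivial center, and
Theorem~\ref{thm:memory} applies.

The curve $q$ winds around the handles of the posture space, and joint limits
may forbid it on a given robot. In that case a guarantee for all controllers
has to use the joint limits or leave the class~\eqref{eq:stage}. Raising the
gains is not enough.

\subsection{Two pillars}

In a room with two pillars, $q$ can be a figure eight around them, and
$\lambda=3+2\sqrt2$. Take any pursuit law of the
form~\eqref{eq:stage}--\eqref{eq:consistent}, however fast. From an open set of
initial positions of the pursuer, an arbitrarily slow target keeps it at a
positive distance forever by moving back and forth on the figure eight. With
one pillar, Theorem~\ref{thm:good} gives a law that converges to every moving
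target from almost every initial position.

\section{Conclusion}

The almost global convergence of the two-stage tilt estimator survives every
controller. For second stages whose only state is the estimate, we have shown
that such a guarantee is possible on exactly four compact connected orientable
surfaces: the sphere, the torus, the disc and the annulus. On every other one,
slow feedback robustly traps an open set of estimates.

The trapping controller is a switching one, and the trapped set may be small.
We do not know whether the controller can always be chosen smooth, nor how far
(H3) can be weakened. Estimators with discrete resets are not covered.

\appendix
\section{Proofs}

\subsection{Facts from surface topology}\label{app:facts}

Assume $\chi(M)<0$. Cap each boundary circle of $M$ with a disc to obtain a
closed surface $\bar M$ of genus $g$. Let $P$ be the set of centers of the
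caps, and fix $x_0\in M^\circ$. Dragging $x_0$ along a loop in
$\bar M\setminus P$ defines an isotopy class of homeomorphisms of $\bar M$
relative to $P\cup\{x_0\}$. We use three known facts.

\emph{(a) For some loop this class is pseudo-Anosov.} If $3g+|P|>3$, Kra's
theorem says that the class is pseudo-Anosov whenever the loop fills
$\bar M\setminus P$, that is, whenever every freely homotopic loop meets every
essential simple closed curve \cite[Theorem~$2'$]{kra}; see also
\cite[Theorem~1.1]{dowdall}. Filling loops exist and can be taken smooth and
in $M^\circ$. The only other case is $g=0$, $|P|=3$. In the standard
description of the mapping classes of the sphere with four marked points by
integer matrices~\cite{fm}, a figure eight gives, up to conjugacy and sign,
\[
\begin{pmatrix}1&2\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\2&1\end{pmatrix}=
\begin{pmatrix}5&2\\2&1\end{pmatrix}.
\]
This class is pseudo-Anosov with stretch factor $3+2\sqrt2$.

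\emph{(b) Structure of a pseudo-Anosov class}~\cite{flp,fm}. It contains a
homeomorphism $f$ that preserves the horizontal and vertical foliations of a
singular flat metric and multiplies their transverse measures by $\lambda$ and
$\lambda^{-1}$, where $\lambda>1$. The cone angles are multiples of $\pi$, and
the angle $\pi$ occurs only at marked points.

\emph{(c) Transverse distances.} On a complete singular flat plane of this
kind, with all cone angles at least $2\pi$, the geodesic between two points
minimizes both transverse measures among the paths joining them
\cite{strebel,flp}. The sum of the two minima therefore lies between the flat
distance and $\sqrt2$ times that distance.

Let $q$ be a loop as in (a), with period one and $q(0)=x_0$. Traversing it
several times per period, we arrange that $\lambda\ge4$. Compose the dragging
isotopy with an isotopy relative to $P\cup\{x_0\}$ so that it ends at $f$, and
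extend it to all $\theta\in\mathbb R$. This gives a continuous family of
homeomorphisms $\psi_\theta$ of $\bar M$, fixing $P$, with
\begin{equation}\label{eq:psi}
\psi_0=\mathrm{id},\qquad \psi_\theta(x_0)=q(\theta),\qquad
\psi_{\theta+1}=\psi_\theta\circ f .
\end{equation}

Make each point of $P\cup\{x_0\}$ an orbifold point of order two. The orbifold
Euler characteristic is $2-2g-(|P|+1)/2\le0$, so the universal orbifold cover
$\pr:Y\to\bar M$ is a plane. Its deck group $\Gamma$ acts properly and
cocompactly, and $f$ lifts to a homeomorphism $\tilde f$ normalizing $\Gamma$.
The angles at marked points are doubled in $Y$, so (c) applies. The two minimal
transverse measures are continuous $\Gamma$-invariant pseudometrics $d_+$ and
$d_-$ on $Y$, and
\[
d_\pm(\tilde fp,\tilde fp')=\lambda^{\pm1}d_\pm(p,p') .
\]
For each $\theta$,
\[
D_\theta=\lambda^{\theta}d_++\lambda^{-\theta}d_-
\]
is a proper metric that defines the topology of $Y$, and
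$D_{\theta-1}(\tilde fp,\tilde fp')=D_\theta(p,p')$.

The set $\mathcal C=\pr^{-1}(x_0)$ is a single discrete $\Gamma$-orbit, and
$\tilde f\mathcal C=\mathcal C$. Hence there is $\eta>0$ such that
\begin{equation}\label{eq:sep}
D_\theta(c,c')\ge2\eta\qquad
\text{for all distinct }c,c'\in\mathcal C\text{ and all }\theta\in\mathbb R .
\end{equation}
Indeed, for $\theta\in[0,1]$ this follows from discreteness and
$D_\theta\ge D_0/\lambda$. Applying powers of $\tilde f$ gives it for all
$\theta$.

\subsection{Proof of Theorem~\ref{thm:trap}}\label{app:trap}

Fix $F$ and $T$. Let $R_s:N\to N$ be the transition map of $(\theta,\hat x)$
over an unperturbed move of amplitude $s$. It is jointly continuous in the
state and in $s$.

\begin{lem}\label{lem:delta}
There is a continuous function $\Delta:N\to[0,\infty)$ such that:
\begin{enumerate}
\item[\textup{(i)}] $\Delta(\theta,q(\theta))=0$ for all $\theta$;
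\item[\textup{(ii)}] $\Delta(0,y)\ge\eta$ for some $y\in M$;
\item[\textup{(iii)}] if $\Delta(n)\ge\eta/2$, then $\Delta(R_sn)\ge\eta$ for
some $s\in[-1,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: lifting the dynamics.} Define
\[
Z=\{(\theta,p)\in\mathbb R\times Y:\psi_\theta(\pr p)\in M\}.
\]
Each slice $Z_\theta$ is the plane minus a locally finite family of open discs
with disjoint closures. It is connected and contains $\mathcal C$. The maps
\[
(\theta,p)\mapsto(\theta,ap)\quad(a\in\Gamma),\qquad
\tau(\theta,p)=(\theta-1,\tilde fp)
\]
will be called symmetries. By~\eqref{eq:psi}, the quotient of $Z$ by the group
they generate is the compact space $N$, through
$(\theta,p)\mapsto(\theta,\psi_\theta(\pr p))$.

Start a move of amplitude $s$ from $\hat x(0)=\psi_\theta(\pr p)$, and consider
the path $t\mapsto\psi_{\theta(t)}^{-1}(\hat x(t))$. It avoids $P$.
By~\eqref{eq:consistent} and uniqueness of solutions, it either avoids $x_0$ or
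is constantly $x_0$. It therefore has a unique lift starting at $p$. Let $p'$
be the end of this lift, and put
\[
G_s(\theta,p)=(\theta+s,p').
\]

This map is jointly continuous in $(s,\theta,p)$. Away from $\mathcal C$, this
is the continuity of path lifting for coverings. At a point of $\mathcal C$, it
holds because a path starting close enough to $x_0$ stays in a given small disc
around $x_0$ during the move.

The map $G_s$ lifts $R_s$ and commutes with the symmetries. Also
$G_s(\theta,c)=(\theta+s,c)$ for $c\in\mathcal C$. The quantity
$D_\theta(p,p')$ is continuous and invariant under the symmetries. By
compactness there is $C$ such that
\begin{equation}\label{eq:step}
D_\theta(p,p')\le C\qquad\text{for all }(\theta,p)\in Z,\ s\in[-1,1].
\end{equation}

\emph{Step 2: two limits.} Let the robot go forward forever, or backward
forever, and write $G_{\pm1}^{\,k}(\theta,p)=(\theta\pm k,p_k^\pm)$.
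Inequality~\eqref{eq:step} at the phase $\theta\pm k$ gives
\[
\lambda^{\pm\theta}d_\pm(p_k^\pm,p_{k+1}^\pm)\le C\lambda^{-k}.
\]
Hence, for every $c\in\mathcal C$, the limits
\[
A_c^\pm(\theta,p)=\lim_{k\to\infty}\lambda^{\pm\theta}d_\pm(p_k^\pm,c)
\]
exist, and
\begin{equation}\label{eq:tail}
\bigl|A_c^\pm(\theta,p)-\lambda^{\pm\theta}d_\pm(p_k^\pm,c)\bigr|
\le2C\lambda^{-k}.
\end{equation}
The convergence is uniform, so the functions $A_c^\pm$ are continuous. Shifting
$k$ by one gives
\begin{equation}\label{eq:expand}
A_c^+\circ G_1=\lambda A_c^+,\qquad A_c^-\circ G_{-1}=\lambda A_c^- .
\end{equation}

Put $A_c=A_c^++A_c^-$, so that $A_c(\theta,c)=0$. The triangle inequalities for
$d_+$ and $d_-$, together with~\eqref{eq:sep}, give
\[
A_c(\theta,p)+A_{c'}(\theta,p)\ge D_\theta(c,c')\ge2\eta\qquad(c\ne c').
\]
Thus the open sets $U_c=\{A_c<\eta\}\subset Z$ are pairwise disjoint.

By~\eqref{eq:tail} with $k=0$, we have $A_c(\theta,p)\ge D_\theta(p,c)-4C$.
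Since the metrics are proper, $\Delta=\min_cA_c$ is locally a minimum of
finitely many continuous functions. The symmetries permute the functions $A_c$,
so $\Delta$ descends to a continuous function on $N$. It satisfies (i).

\emph{Step 3: connectedness.} Each of the disjoint open sets $U_c$ meets the
connected slice $Z_0$, and there are at least two of them. They cannot cover
$Z_0$. This proves (ii).

For (iii), let $z\in Z$ represent $n$, and suppose that $\Delta(G_sz)<\eta$ for
all $s\in[-1,1]$. The connected set $\{G_sz:-1\le s\le1\}$ is then covered by
the sets $U_c$, so it lies in a single one. In particular, for the \emph{same}
$c$,
\[
A_c^+(G_1z)<\eta,\qquad A_c^-(G_{-1}z)<\eta .
\]
By~\eqref{eq:expand},
\[
\Delta(z)\le A_c^+(z)+A_c^-(z)<\frac{2\eta}{\lambda}\le\frac\eta2 .
\]
This is the contrapositive of (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $K=\{\Delta\ge\eta/2\}\subset N$ and $O=\{y\in M:\Delta(0,y)>\eta/2\}$.
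By Lemma~\ref{lem:delta}, $O$ is open and nonempty, and
$\dist(y,q(\theta))\ge\rho_1$ on the compact set $K$ for some $\rho_1>0$. For
each $n\in K$, choose $s(n)$ with $\Delta(R_{s(n)}n)\ge\eta$.

The values $(x,\dot x)$ occurring in all moves form a compact set, so $F$ has a
uniform Lipschitz constant along them. Moreover $\Delta$ is uniformly
continuous. Gr\"onwall's inequality thus gives $\delta>0$ with the following
property. If the state is within $3\delta$ of $n\in K$ and the perturbation is
at most $\delta$, then the move $s(n)$ ends in $K$. It also gives $C_1$,
independent of $\delta$, such that during any move
\begin{equation}\label{eq:gronwall}
\dist(\hat x(T),x(T))\le C_1\bigl(\dist(\hat x(t),x(t))+\delta\bigr),
\qquad 0\le t\le T .
\end{equation}
Here we used that $x$ itself solves~\eqref{eq:stage}. Put
$\rho=\rho_1/(2C_1)$ and decrease $\delta$ so that $\delta\le\rho$.

Take a finite $\delta$-net $\{n_j\}\subset K$ and set $s_j=s(n_j)$. Suppose that
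the state is in $K$ at a sampling time. The reading is within $\delta$ of the
state, so the selected $n_j$ is within $2\delta$ of the reading and within
$3\delta$ of the state. The next sampled state is therefore in $K$. By
induction, all sampled states are in $K$ when $\hat x(0)\in O$. Finally,
\eqref{eq:gronwall} gives
$\dist(\hat x(t),x(t))\ge\rho_1/C_1-\delta\ge\rho$ at all times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

\begin{proof}[Proof of \textup{(i)}]
We keep the notation above and regard $Z_0$ as a subset of $Y$. The map
$\Phi=\tau\circ G_1:Z_0\to Z_0$ lifts the period map, and $\Phi=\tilde f$ on
$\mathcal C$. Fix $c\in\mathcal C$ and put $H(p)=A_c^+(0,p)$. Since
$\Phi^kp=\tilde f^kp_k^+$, inequality~\eqref{eq:tail} reads
\begin{equation}\label{eq:H}
\bigl|H(p)-\lambda^{-k}d_+(\Phi^kp,\tilde f^kc)\bigr|\le2C\lambda^{-k}.
\end{equation}
Set $\alpha=\log\lambda/\log\Lambda$. We establish three properties of $H$.

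\emph{The function $H$ is locally $\alpha$-H\"older.} By compactness there is
$r_0>0$ such that every lift of a path in $M$ of length at most $r_0$ has
$D_0$-diameter at most one. Let $p,p'$ be joined by a lift of a path of length
$l\in(0,r_0]$, and choose $k\ge0$ with $\Lambda^kl\le r_0<\Lambda^{k+1}l$. Then
$D_0(\Phi^kp,\Phi^kp')\le1$, and~\eqref{eq:H} gives
\[
|H(p)-H(p')|\le(1+4C)\lambda^{-k}\le(1+4C)(\Lambda l/r_0)^\alpha .
\]

\emph{It takes countably many values over $M\setminus E$.} If $\pr p\notin E$,
then $D_0(\Phi^kp,c_k)\to0$ for some $c_k\in\mathcal C$. The map $\Phi$ is
continuous and satisfies $\Phi a=(\tilde fa\tilde f^{-1})\Phi$ for
$a\in\Gamma$. So it has the same modulus of continuity at all points of
$\mathcal C$, and $D_0(\Phi^{k+1}p,\tilde fc_k)\to0$. By~\eqref{eq:sep},
$c_{k+1}=\tilde fc_k$ for large $k$. Thus $c_k=\tilde f^kc'$ eventually, for a
fixed $c'\in\mathcal C$, and $H(p)=d_+(c',c)$.

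\emph{It is not constant.} We have $H(c)=0$ and $H(c')=d_+(c',c)$ for
$c'\in\mathcal C$. This number is positive for $c'\ne c$. Otherwise
$D_\theta(c,c')\to0$ as $\theta\to+\infty$, contrary to~\eqref{eq:sep}.

The part of $Z_0$ over $M^\circ\setminus\{x_0\}$ is connected and dense. Hence
$H$ is nonconstant on a lift of some small smooth coordinate disc of $M$, which
we identify with that disc. There is then a straight segment at whose ends $H$
takes different values. The same is true of all nearby parallel translates.

For each such segment $I$, the set $H(I)$ is a nondegenerate interval and
$H(I\setminus E)$ is countable. So $H(I\cap E)$ has dimension one, and the
H\"older bound gives $\dim_H(I\cap E)\ge\alpha$. Marstrand's slicing theorem
says that a planar set has dimension at least $1+\alpha$ if its sections by an
interval of parallel lines all have dimension at least $\alpha$
\cite[Chapter~7]{falconer}. This proves (i).
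\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
For an endomorphism $B$ of a tangent plane, let $\mu_1\ge\mu_2$ be the
eigenvalues of its symmetric part, and put
\[
Q(B)=\tr B-(1-\varepsilon)\mu_1=\mu_2+\varepsilon\mu_1 .
\]
The function $Q$ is positively homogeneous and superadditive. Fix $r>0$ smaller
than a third of the injectivity radius, and write $\varrho=\dist(x,y)$.

\emph{Step 1: the correction.} We construct a smooth field $X(x,y)\in T_yM$ and
a constant $\kappa>0$ such that $X(x,x)=0$ and
\begin{equation}\label{eq:X}
\langle X,\exp_y^{-1}x\rangle\ge\kappa\varrho^2\ \text{ if }\varrho\le r,
\qquad
Q(\nabla_yX)\ge\kappa\ \text{ if }\varrho\ge r .
\end{equation}
A closed connected surface has a Morse function with exactly one local maximum.
Given $a\in M$, apply a diffeomorphism carrying a Morse chart at this maximum
to the geodesic disc of radius $2r$ about $a$, and rescale. We obtain a Morse
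function $u$ that equals $\text{const}-\dist(a,\cdot)^2$ on this disc and has
no other local maximum.

At each other critical point, $\Hess u$ has a positive eigenvalue. Compose $u$
with a diffeomorphism supported near that point, which fixes it and stretches
only the corresponding eigendirection. A large enough stretch gives
$Q(\Hess u)>0$ there. The gradient $X_a$ of $e^{\beta u}$ satisfies
\[
Q(\nabla X_a)\ge\beta e^{\beta u}
\bigl(Q(\Hess u)+\varepsilon\beta\|du\|^2\bigr).
\]
For large $\beta$ this is positive wherever $\dist(a,\cdot)\ge r/2$.

For all $x$ near $a$, we thus have $Q(\nabla X_a)>0$ where $\varrho\ge r$, and
$\langle X_a,\exp_y^{-1}x\rangle>0$ where $r/2\le\varrho\le r$. Both conditions
are preserved by convex combinations with coefficients depending only on $x$.
Glue finitely many fields $X_a$ by a partition of unity in $x$. Then
interpolate convexly with $\exp_y^{-1}x$, so that the result equals this field
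for $\varrho\le r/2$ and is unchanged for $\varrho\ge3r/4$. Compactness
gives~\eqref{eq:X}.

\emph{Step 2: the estimator.} Let $\Pi_y$ be the orthogonal projection onto
$T_yM$, and set
\[
F(x,v,y)=\Pi_yv+\gamma X(x,y).
\]
Let $L$ bound $\|\nabla_y(\Pi_yv)\|$ for $\|v\|\le\nu$, and take
$\gamma\kappa\ge2L+1$. Along a solution, the first variation of length gives
$\dot\varrho\le(L-\gamma\kappa)\varrho\le-\varrho$ when $\varrho\le r$. This
proves local exponential stability. It also shows that $E$ is the closed set of
initial estimates for which $\varrho\ge r$ forever. Along these solutions,
$Q(\nabla_yF)\ge\gamma\kappa-2L\ge1$.

\emph{Step 3: covering.} Let $E_t$ be the image of $E$ at time $t$. Along a
solution from $E$, let $\sigma_1\ge\sigma_2$ be the singular values of the
linearized flow over $[t,t+T_0]$. We have
$\sigma_1\sigma_2=\exp\int\tr\nabla_yF$ and $\sigma_1\le\exp\int\mu_1$. Hence
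\[
\sigma_2\sigma_1^{\varepsilon}\ge e^{T_0}.
\]

For fixed $T_0$, these flow maps and their inverses are bounded in $C^2$,
uniformly in $t$. Consider a disc centered on $E_{t+T_0}$, of radius $l$ below a
threshold $l_0$ independent of $t$. In normal coordinates, its preimage at time
$t$ lies within $l/\sigma_1$ of a solid ellipse with semi-axes $l/\sigma_2$ and
$l/\sigma_1$. The part of $E_t$ in this preimage is covered by at most
$C_0\sigma_1/\sigma_2$ discs centered on $E_t$, of radius $C_0l/\sigma_1$. Here
$C_0\ge1$ is an absolute constant.

Fix $T_0$ with $e^{T_0}\ge2C_0^3$. Then $\sigma_1\ge C_0$, so the radii do not
increase. The sum of their $(1+\varepsilon)$-th powers is multiplied by at most
\[
\frac{C_0^{2+\varepsilon}}{\sigma_2\sigma_1^{\varepsilon}}\le\frac12 .
\]
Cover $E_{kT_0}$ by discs of radius $l_0$ centered on it, in a number bounded
independently of $k$, and pull the cover back $k$ times. For the resulting
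cover of $E$ the sum is $O(2^{-k})$. Therefore $\dim_HE\le1+\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

\begin{proof}
All motions below start at $x_0$ and have speed at most $\nu$. Call $w(0)$
\emph{good} if every motion brings $(x,w)$ into $\mathcal L$. It suffices to
show that the good states are not dense. Suppose that they are.

Let $\tilde M$ be the universal cover, with the lifted length metric $d$ and
deck group $\pi=\pi_1(M)$. Lift each motion to a curve $\tilde x(t)$ starting at
a fixed point $\tilde x_0$. By (H1), the covering space
\[
\tilde W=\{(w,y)\in W\times\tilde M: y\text{ lies over }h(w)\}
\]
is connected. An initial point in $\tilde W$ and a motion determine a lift
$y(t)$ of the estimate.

Let the initial point be good. By (H2) and the choice of $r$, there is a unique
$g\in\pi$ such that $d(y(t),g\tilde x(t))<r$ at all times after entry into
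$\mathcal L$. Call $g$ the \emph{label}.

The label does not depend on the motion. To see this, consider the motions
$t\mapsto x(st)$ for $s\in[0,1]$. Each of them enters the open invariant set
$\mathcal L$. By continuous dependence on a finite time interval, the label is
locally constant in $s$. It therefore equals the label at rest.

Let $W_g\subset\tilde W$ be the closure of the set of good points with label
$g$. The deck action gives $aW_g=W_{ag}$, so every $W_g$ is nonempty.

For $a\in\pi$, choose a motion whose lift reaches $a\tilde x_0$ at a time $T_a$
and then rests. For the identity, take the constant motion and $T_1=0$.
By (H3), every good initial point with label $g$ satisfies
\begin{equation}\label{eq:label}
d\bigl(y(T_a),\,ga\tilde x_0\bigr)\le C+r .
\end{equation}
By continuity, this holds on all of $W_g$. The case $a=1$ shows that the family
$\{W_g\}$ is locally finite. Since good points are dense, it covers $\tilde W$.

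If $W_g\cap W_{g'}\ne\emptyset$, then~\eqref{eq:label} gives
\[
d\bigl(\tilde x_0,\,a^{-1}g^{-1}g'a\,\tilde x_0\bigr)\le2(C+r)
\qquad\text{for all }a\in\pi .
\]
The deck action is proper, so $g^{-1}g'$ has a finite conjugacy class. The
elements with this property form a subgroup $\pi_0$ of $\pi$. Grouping the sets
$W_g$ by cosets of $\pi_0$ gives a locally finite partition of $\tilde W$ into
nonempty closed sets. Since $\tilde W$ is connected, $\pi_0=\pi$.

Finally, $\pi$ is finitely generated because $M$ is compact. The centralizer of
each generator has finite index, and so does the intersection of these
centralizers. This intersection is the center of $\pi$, which contradicts the
hypothesis.
\end{proof}

\end{document}
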